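# Linear in Depth Is What You Need: The Exact Cost of Logarithmic Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A large enough random network can be pruned, without training, to approximate any target network of a given size. Orseau, Hutter and Rivasplata showed that this needs no norm constraints on the target, and that the overhead is logarithmic in everything except the depth. We prove that this exception is necessary, and find its exact size.

Consider ReLU targets of width $n$ and polynomial depth $\ell$, with weights and activations bounded by 1 and spectral norms at most $s$. The least number of random weights per target weight that achieves accuracy $\varepsilon$ is
$$(1+o(1))\left(\log_2\tfrac1\varepsilon+\tfrac\ell2\log_2 s\right)$$
whenever this quantity and $\ell$ grow faster than $\log n$. The lower bound holds for every architecture and weight distribution. While the overhead is $o(n)$, it holds with the same constant for targets in which the map from the input to every layer is 1-Lipschitz. We also find the exact number of positive samples needed to decompose one weight, and show that the hyperbolic distribution attains it.

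## 1 Introduction

Neural networks are usually trained large and pruned afterwards. Frankle and Carbin [2019] found that the surviving subnetwork can often be trained alone. Ramanujan et al. [2020] observed that a large random network contains accurate subnetworks before any training. Malach et al. [2020] proved this for targets whose weight matrices have spectral norm at most 1, with a polynomial overhead in size.

Orseau, Hutter and Rivasplata [2020], henceforth OHR, dropped the norm constraint. They assemble each target weight from
$$k'=O\big(\ell\log s+\log(n\ell F_{\max}/\varepsilon)\big)$$
samples of a hyperbolic distribution, where $s\ge1$ bounds the spectral norms and $F_{\max}$ the activations. Concurrently, Pensia et al. [2020] showed how to share neurons between weights. Together, the two works give $O(k')$ random weights per target weight.

The term $\ell\log s$ comes from a product of spectral norms, a notoriously pessimistic measure of sensitivity. OHR expect $F_{\max}$ to be a small constant in practice. One might therefore hope to avoid this term when the activations stay bounded, and all the more when no layer is sensitive to the input.

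In this work we show that it cannot be avoided.

- We determine the optimal overhead, with its leading constant, as a function of $\varepsilon$, $\ell$, $s$ and $F_{\max}$ (Theorem 4). Bounding the activations halves the depth term. Making the map to every layer 1-Lipschitz saves nothing further.
- For every fixed $s>1$, the overhead stays linear in depth under constant mean-square error (Theorem 8).
- The sample complexity of the golden-ratio decomposition of OHR can be improved by a factor of order $\ln\ln(\ln(1/\varepsilon)/\delta)$. No distribution of positive samples does better (Theorem 10).

**How this paper is organized.** Sections 2 and 3 fix the notation and the problem. Section 4 bounds the precision needed in each layer, and Section 5 builds targets that need all of it. Section 6 proves the main theorem, and Section 7 treats sums of random weights. The proof for mean-square error is in Appendix A.

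## 2 Notation and definitions

We write $\log$ for $\log_2$, $(z)_+=\max\{z,0\}$, and $\|\cdot\|$ for the Euclidean and spectral norms.

A *target network* has matrices $W_1,\dots,W_\ell\in[-1,1]^{n\times n}$ and, as in OHR, no biases. Layer $i$ computes $f_i(h)=(W_ih)_+$. We set $F_i=f_i\circ\dots\circ f_1$ and $F=F_\ell$. The target has $N^*=\ell n^2$ weights, and its inputs lie in $\mathcal X=[-1,1]^n$. Its largest activation over $\mathcal X$, excluding the output layer, is $F_{\max}$.

For $1\le s\le n$ and $1\le\Phi\le\infty$ we consider two classes.

- $\mathcal F(s,\Phi)$ contains the targets with $F_{\max}\le\Phi$ and $\|W_i\|\le s$ for all $i$. When $s=n$, the norm constraint is vacuous.
- $\mathcal S(s,\Phi)\subseteq\mathcal F(s,\Phi)$ contains the *stable* targets. For these, every $F_i$ is $\Phi$-Lipschitz on $\mathbb R^n$ and satisfies $\|F_i(x)\|\le\Phi$ on $\mathcal X$.

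The *large network* $G$ has $N_G$ weights. Its graph, its activation functions and the joint law of its weights are arbitrary, but do not depend on the target. A *pruned network* $\hat G$ is obtained by setting some weights to 0. It is a *ticket* for $F$ if $\sup_{x\in\mathcal X}\|F(x)-\hat G(x)\|\le\varepsilon$.

## 3 Objective

**Objective:** Given a class $\mathcal C$, find the least size $N_{\min}(\mathcal C)$ of a large network that, for each $F\in\mathcal C$, contains a ticket for $F$ with probability at least $1/2$.

**Question:** How does $N_{\min}/N^*$ depend on the depth, and does stability help?

The answer is expressed through
$$B_i=\log\frac{s^{\ell-i}\min\{s^i,\Phi\}}{\varepsilon},\qquad B=\frac1\ell\sum_{i=1}^\ell B_i .$$
For $\Phi=1$ we have $B=\log\frac1\varepsilon+\frac{\ell-1}2\log s$. For $\Phi=\infty$ we have $B=\log\frac1\varepsilon+\ell\log s$. In all cases, if $\ell\ge3$, then $B_i\le\log\frac1\varepsilon+\ell\log s\le3B$.

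In Section 5 and Theorem 4 we let $n\to\infty$. The other parameters may depend on $n$, subject to
$$\varepsilon\le\tfrac1{12},\qquad \ell\le n^{O(1)},\qquad \log n=o(\ell),\qquad \log n=o(B).\tag{1}$$
For fixed $s>1$, the last condition follows from the one before it, so $\varepsilon$ may be constant.

## 4 Approximation Propagation

Lemma 1 of OHR asks for the same precision in all layers. We need a version of this standard estimate that treats the layers separately.

**Lemma 1 (Layerwise propagation).** Let $\varepsilon\le1$ and $R_i,K_i\ge1$. Suppose that $\|F_{i-1}(x)\|\le R_i$, and that $f_j\circ\dots\circ f_{i+1}$ is $K_i$-Lipschitz for all $j>i$. Let $\hat G$ have the architecture of $F$, with every weight of layer $i$ within $\zeta_i=\varepsilon/(2\ell nR_iK_i)$ of its target. Then $\|F(x)-\hat G(x)\|\le\varepsilon$.

*Proof.* We show $\|F_j(x)-\hat G_j(x)\|\le\varepsilon$ by induction on $j$. The hypothesis gives $\|\hat G_{i-1}(x)\|\le2R_i$ for $i\le j$. Replace the layers of $F_j$ by those of $\hat G$ one at a time, starting at the input. The $i$-th replacement moves the result by at most $K_i\cdot n\zeta_i\cdot2R_i=\varepsilon/\ell$. ∎

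**Example 2.** For $\mathcal F(s,\Phi)$, take $R_i=\sqrt n\min\{s^i,\Phi\}$ and $K_i=s^{\ell-i}$. Then $\zeta_i=2^{-B_i}/(2\ell n^{3/2})$.

If instead $F_{\max}\le1$ and *every* run of consecutive layers is 1-Lipschitz, then $\log(1/\zeta_i)=O(\log(n\ell/\varepsilon))$. Stability constrains only the runs that start at the input. We will see that this is not enough.

## 5 Construction of the ReLU Targets and Main Ideas

We build stable targets $F^\theta$, indexed by a table $\theta$ of almost $N^*$ numbers. Almost every weight stores one entry, and a suitable input reveals any entry of layer $i$ to almost $B_i$ bits. We use three ideas:

1. Reading only the signs of the input makes the target stable.
2. Two addresses isolate a single weight.
3. A saturating detector amplifies at full rate while staying bounded.

In this section we assume $B=o(n)$. Set
$$r=\min\{s,\ n/\log^2n\},\quad k=\lceil r\rceil,\quad a=\lceil\log(\ell n)\rceil,\quad b=\lceil3B\rceil,\quad\eta=1/(\ell n^2).$$
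Then $\log r=(1-o(1))\log s$, and $m:=n-(2a+7)k=(1-o(1))n$.

**Reading signs.** For $d\le n/3$, let $g(x)=\min_{t\le d}|x_t|$. Let $\beta_t(x)$ be 1 if $x_t>0$ and 0 otherwise.

**Lemma 3 (Sign reader).** Let $q(x)$ have at most $n$ entries, each a linear combination of $1,\beta_1,\dots,\beta_d$ with coefficients in $[0,1]$. Let $\lambda=n^{-C}$ for a large constant $C$.

(a) The map $x\mapsto\lambda g(x)q(x)$ is computed by $D=O(\log n)$ ReLU layers of width at most $n$ and norm at most 1. The first has norm at most $1/\sqrt n$.

(b) After any further bias-free ReLU layers, the result has the form $g(x)H(\beta(x))$. If $\|H\|\le\Phi$ for all sign patterns, this map is $\Phi$-Lipschitz and is bounded by $\Phi$ on $\mathcal X$.

*Proof.* (a) Compute $(x_t)_+$ and $(-x_t)_+$, and then $|x_t|$. For $u,v\ge0$, the identity $\min\{u,v\}=u-(u-v)_+$ takes two layers. A binary tree of minima therefore gives $g$, while the values $(x_t)_+$ are carried along. These $O(\log n)$ layers have norm at most 2.

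Three more layers, of norm at most $n$, compute $g\beta_t=\min\{g,(x_t)_+\}$ and then $gq$. The product of all the norms is $n^{O(1)}$. Normalize each layer, and put the remaining shrinkage in the first.

(b) The form follows from positive homogeneity, and the bound from $g\le1$ on $\mathcal X$. If $\beta(x)=\beta(x')$, use $|g(x)-g(x')|\le\|x-x'\|$. Otherwise some $t\le d$ has $\beta_t(x)\ne\beta_t(x')$, and then
$$g(x)+g(x')\le|x_t|+|x'_t|=|x_t-x'_t|.\qquad∎$$

Give each pair $(i,u)\in[\ell]\times[n]$ a distinct label in $\{0,1\}^a$. With $d=2(a+1+b)$, the signs of the input encode a *query*. For each parity $\pi\in\{0,1\}$, the query consists of

- an address $z^\pi\in\{0,1\}^a$,
- a flag $\varphi^\pi\in\{0,1\}$,
- a threshold $y^\pi\in[0,1]$, given by $b$ binary digits.

With the constant 1, this makes $2a+5$ *registers*. The reader outputs $k$ copies of each.

Layers $D+1,\dots,\ell'$ form the *core*, where $\ell'=\ell-T$ and $T$ is fixed below. Each core layer copies the registers forward, and also holds $m$ memory neurons and two detectors. We describe the core with the common factor $\lambda g(x)$ divided out. Congruences are modulo 2.

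**Isolating one weight.** Let $\theta_{iuv}\in[0,1]$. For a core layer $i\equiv\pi$, memory neuron $u\in[m]$ computes
$$M_{i,u}=\eta\Big(\sum_v\theta_{iuv}M_{i-1,v}+\varphi^\pi-\eta y^\pi-2\,\mathrm{ham}(z^\pi;i,u)\Big)_+,$$
with $M_D=0$. Here $\mathrm{ham}$ is the Hamming distance from $z^\pi$ to the label of $(i,u)$. It is linear in the registers.

We claim that $M_{i,u}\le2\eta$, and that $M_{i,u}=0$ unless $z^\pi$ labels $(i,u)$. Indeed, if this holds in layer $i-1$, the sum over $v$ is at most $2\eta<1$. The bracket is then at most 2, and it is negative when $\mathrm{ham}\ge1$. So at most one memory neuron fires in all the layers of parity $\pi$ together.

To *query $(i,u,v)$ with threshold $y$*, where $i\equiv\pi$ and $i\ge D+2$, choose the two halves of the query as follows.

- Let $z^{1-\pi}$ label $(i-1,v)$, with flag 1 and threshold 0.
- Let $z^\pi$ label $(i,u)$, with flag 0 and threshold $y$.

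Then $M_{i-1,v}=\eta$, and
$$M_{i,u}=\eta^2(\theta_{iuv}-y)_+.\tag2$$

**Saturating detectors.** For $D\le i\le\ell'$ let $\Phi_i=\min\{r^{i-D},\Phi\}$, and for core layers let $r_i=r\Phi_{i-1}/\Phi_i\in[1,r]$. The detector of parity $\pi$ starts from $A_D=0$ and computes
$$A_i=\begin{cases}\big(\eta-r_iA_{i-1}-\eta\sum_uM_{i-1,u}\big)_+&i\not\equiv\pi,\\[2pt] (r_i\eta-r_iA_{i-1})_+&i\equiv\pi.\end{cases}$$
There are two boundary exceptions. If $D+1\equiv\pi$, we set $A_{D+1}=0$. If $\ell'\equiv\pi$, we set $A_{\ell'}=A_{\ell'-1}$. On every query, $0\le A_i\le r\eta\le1$ and $A_{\ell'}\le\eta$.

On the layers $i\not\equiv\pi$, the deficit $\Delta_i=\eta-A_i$ satisfies
$$\Delta_i=\min\Big\{\eta,\ r_ir_{i-1}\Delta_{i-2}+\eta\sum_uM_{i-1,u}\Big\},$$
starting from 0. Suppose that the addressed neuron of parity $\pi$ lies in layer $i\le\ell'-2$ and has value $M$. If $M=0$, then $A_{\ell'}=\eta$. In general, the deficit starts at $\eta M$ and is multiplied by each of $r_{i+2},\dots,r_{\ell'-1}$ until it saturates. Since $\prod_{j=i+1}^{\ell'}r_j=r^{\ell'-i}\Phi_i/\Phi_{\ell'}$, we get
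$$\eta-A_{\ell'}\ \ge\ \eta\min\{1,\ M\,r^{\ell'-i-2}\Phi_i/\Phi_{\ell'}\}.\tag3$$

**From registers to weights.** Store each register and each detector in $k$ identical neurons. Realize a coefficient $w$ on it by the weight $w/k$ on each copy. Each core layer then has exactly $n$ neurons. Call its matrix $V_i$.

The $k\times k$ blocks of $V_i$ that connect a register or detector to itself have norm at most $r_i$ and entries at most $r_i/k$ in absolute value. Every other entry is at most $n\eta$ in absolute value, so those entries form a matrix of norm at most $1/\ell$. Hence $\|V_i\|\le r_i(1+1/\ell)$. We set
$$W_i=\frac{\Phi_i}{\Phi_{i-1}}\cdot\frac{V_i}{1+1/\ell}.$$
This matrix has norm at most $r\le s$ and entries in $[-1,1]$. By homogeneity, the actual activations in layer $i$ are those described above, multiplied by
$$\lambda\,g(x)\,\Phi_i\,(1+1/\ell)^{D-i}.\tag4$$

The last $T$ layers keep only the two detectors. They multiply them by a total factor $\Gamma=\max\{1,6\varepsilon/(\lambda\eta\sqrt k)\}$, using constant $k\times k$ blocks of gain $\Gamma^{1/T}$. Here $T\ge0$ is the least integer with $r^T\ge\Gamma$. The quantity $\Omega=\lambda\eta\sqrt k\,\Gamma$ satisfies
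$$\max\{6\varepsilon,\lambda\eta\}\le\Omega\le\tfrac12 .$$

If $\Gamma>1$, then $\log(1/\varepsilon)=O(\log n)$, and (1) forces $\log n=o(\ell\log s)$. So $T$ exists and $T\le1+O(\log n/\log r)=o(\ell)$. If $\Gamma=1$, then $T=0$.

## 6 Theoretical Results

**Theorem 4 (Exact overhead).** Assume (1).

(a) There is a ReLU network of depth $2\ell$, with $(1+o(1))BN^*$ independent uniform weights, that contains tickets for all $F\in\mathcal F(s,\Phi)$ simultaneously with probability at least $1-1/n$.

(b) $N_{\min}(\mathcal F(s,\Phi))=(1+o(1))BN^*$.

(c) If $B=o(n)$, then also $N_{\min}(\mathcal S(s,\Phi))=(1+o(1))BN^*$.

*Proof.* **Step 1. The upper bound.** We use the sharing scheme of Pensia et al. Give each neuron of layer $i-1$ its own $\kappa_i$ intermediate ReLU neurons. Each has one incoming weight, uniform on $[0,1]$, and $n$ outgoing weights, uniform on $[-1,1]$. The inputs of the network may be negative, so for $i=1$ we add a second such bank with incoming weights uniform on $[-1,0]$.

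For a given pair of neurons in layers $i-1$ and $i$, the $\kappa_i$ products of weights in a bank are i.i.d. with density $\frac12\ln(1/|x|)$ on $[-1,1]$. By pruning outgoing weights we can select any subset sum of these products, separately for each pair.

Apply Lemma 9 below, with the precision $\zeta_i$ of Example 2 and failure probability $1/(2\ell n^3)$. It suffices to take $\kappa_i=B_i+o(B)$. By a union bound, with probability at least $1-1/n$ every value in $[-1,1]$ is available at every pair, up to $\zeta_i$. Lemma 1 then gives a ticket for every target. In the first layer the virtual weight depends on the sign of the input, which is harmless because Lemma 1 applies to each $x$ separately.

The number of weights is $n(n+1)(\kappa_1+\sum_i\kappa_i)=(1+o(1))BN^*$. This proves (a) and the upper bounds in (b) and (c).

**Step 2. The targets are stable.** Assume $B=o(n)$. We checked the weights and spectral norms of $F^\theta$ in Section 5. The maps computed by the reader are 1-Lipschitz and bounded by 1 on $\mathcal X$, by Lemma 3(a).

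In the core, all values described in Section 5 lie in $[0,1]$. So (4) gives $\|H\|\le\lambda\sqrt n\,\Phi_i\le\Phi$. In the last $T$ layers, $\|H\|\le\sqrt2\,\Omega\,\Phi_{\ell'}\le\Phi$. By Lemma 3(b), $F^\theta\in\mathcal S(s,\Phi)$ for every table $\theta$.

**Step 3. The targets are separated.** For $D+2\le i\le\ell'-2$, let
$$b_i=\max\Big\{0,\Big\lfloor\log\frac{\lambda\eta^3r^{\ell'-i-2}\Phi_i}{6\varepsilon}\Big\rfloor\Big\}\le b .$$
Let each $\theta_{iuv}$ range over the multiples of $2^{-b_i}$ in $[0,1)$. In the other layers, set $\theta=0$.

Take two distinct tables, with $\theta_{iuv}<\theta'_{iuv}$ say. Let $x\in\{\pm1\}^n$ query $(i,u,v)$ with threshold $\theta_{iuv}$. Then $g(x)=1$. By (2), the addressed neuron has value 0 in $F^\theta$ and value at least $\eta^22^{-b_i}$ in $F^{\theta'}$.

Compare the $k$ copies of the detector whose parity is that of $i$. By (3), (4) and $\Phi_{\ell'}\ge1$,
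$$\|F^\theta(x)-F^{\theta'}(x)\|\ \ge\ \frac\Omega e\min\{1,\ \eta^22^{-b_i}r^{\ell'-i-2}\Phi_i\}\ \ge\ \frac{6\varepsilon}e\ >\ 2\varepsilon .$$
The middle inequality uses $\Omega\ge6\varepsilon$ for the first term of the minimum, and $\Omega\ge\lambda\eta$ for the second.

**Step 4. Counting.** For the layers used in Step 3,
$$B_i-b_i\le O(\log n)+(D+T+2)\log s+2\ell\log(s/r)=o(B).$$
Only $o(\ell)$ layers are unused, and each has $B_i\le3B$. So there are $2^E$ tables, where
$$E=m^2\sum_ib_i=(1-o(1))BN^*.$$

Whatever its weights, $G$ has at most $2^{N_G}$ pruned networks. By Step 3, each is a ticket for at most one $F^\theta$. Averaged over $\theta$, the probability that $G$ contains a ticket is therefore at most $2^{N_G-E}$. Hence $N_{\min}\ge E-1$. This proves (c), and (b) when $B=o(n)$.

**Step 5. Larger $B$.** The condition $B=o(n)$ was used only to fit the digits of the thresholds into the input. Without it, let the signs encode only the addresses and flags. Take each threshold register to be $\min\{g,(x_t)_+\}$, for a further coordinate $t$ that does not enter $g$.

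This register equals $gy$ for some $y\in[0,1]$. Every threshold $y$ is attained, with $g=1$, by taking $x_t=y$. The bounds on the activations and Steps 3 and 4 are unchanged. Only the Lipschitz property is lost, which proves (b). ∎

**Example 5.** Example 2 of OHR has weights in $[-1,1]$, $F_{\max}=1$ and no norm constraint. Take $\varepsilon$ constant. Their decomposition then uses $k'\sim\ell\log_{3/2}n$ terms per weight, and Theorem 4 shows that $\frac\ell2\log n$ random weights per target weight are necessary. The ratio is about $3.42$.

At the other extreme, take $s=1.01$ and constant $\varepsilon$, with $\log n\ll\ell\ll n$. Then stable targets already need $(1+o(1))\frac\ell2\log1.01$ random weights per weight.

**Remark 6.** In the fully connected architecture of OHR, each intermediate neuron has $2n$ weights. So the average number of intermediate neurons per layer must be at least $(\frac12-o(1))nB$. Step 1 shows that $(1+o(1))nB$ suffice.

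The tickets themselves must also be large. At most $(N_G+1)^K$ pruned networks keep $K$ weights or fewer. So if $N_G\le n^{O(1)}$, some targets need tickets that are $\Omega(B/\log n)$ times their own size.

**Corollary 7 (Metric entropy).** Under (1), the logarithm of the $\varepsilon$-covering number of $\mathcal F(s,\Phi)$, in the supremum norm on $\mathcal X$, is $(1+o(1))BN^*$. If $B=o(n)$, the same holds for $\mathcal S(s,\Phi)$.

*Proof.* Step 1 gives a cover, and Steps 3 to 5 give a packing. ∎

The inputs used in Step 3 are rare. The next theorem shows that the linear dependence on depth does not rest on rare inputs.

**Theorem 8 (Mean-square error).** Fix $s>1$, and let $\ell\le n$ with $\log n=o(\ell)$. Require of a ticket only that $\mathbb E\|F(x)-\hat G(x)\|^2\le1/25$, for $x$ uniform on $\{\pm1\}^n$. Then for large $n$ we still have $N_{\min}(\mathcal S(s,1))\ge c\,\ell N^*$, where $c>0$ depends only on $s$.

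The proof is in Appendix A.

## 7 Technical lemmas: Random weights

We first show that signed samples cost one sample per bit, as Step 1 requires. We then show that positive samples, which the golden-ratio decomposition uses, cost more. Symbols in this section are local, and $|A|$ denotes Lebesgue measure.

**Lemma 9 (One sample per bit).** Let $p$ be a symmetric density on $[-1,1]$ with $\int p^2\le1$ and $p\ge\frac13$ on $[-\frac12,\frac12]$, such as $\frac12\ln(1/|x|)$. Let $b\ge1$, $\delta\le\frac12$ and $\Lambda=\log(b/\delta)$. Then $b+O(\sqrt{b\Lambda}+\Lambda)$ i.i.d. samples suffice for the following to hold with probability at least $1-\delta$: every $w\in[-1,1]$ is within $2^{-b}$ of a subset sum.

*Proof.* Let $\zeta=2^{-b-1}$, $A_0=[0,\zeta]$ and $A_{t+1}=A_t\cup(A_t+X_{t+1})$, where the $X_t$ are the samples. Each point of $A_t$ is within $\zeta$ of a subset sum. By Cauchy–Schwarz, $P(X\in S)\le|S|^{1/2}$ for every set $S$. Each step below uses fresh samples, and $A$ denotes the current set.

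**Step 1. Doubling.** Let $\mu=(\delta/20)^2$ and $t_1=\max\{0,\lfloor\log(\mu/\zeta)\rfloor\}\le b+1$. The relative overlap $o_t=|A_t\cap(A_t+X_{t+1})|/|A_t|$ has conditional mean at most $|A_t|^{1/2}\le(2^t\zeta)^{1/2}$. So $\mathbb E\sum_{t<t_1}o_t\le2.5\sqrt\mu=\delta/8$. Except with probability $\delta/8$, the sum is at most 1, and then
$$|A_{t_1}|=2^{t_1}\zeta\prod_{t<t_1}(1-o_t/2)\ge2^{t_1-1}\zeta .$$

Let $R=\sqrt{2t_1\ln(64/\delta)}$. By Hoeffding's inequality, each subset sum exceeds $R$ in absolute value with probability at most $\delta/32$. Except with probability $\delta/8$, at most a quarter of the $2^{t_1}$ sums do so. Then
$$|A_{t_1}\cap[-R,R+1]|\ge2^{t_1-2}\zeta\ge\mu/8 .$$
So some interval $I\subseteq[-R,R+2]$ of length $\frac12$ has $|A\cap I|\ge2^{-O(\Lambda)}$.

**Step 2. Filling one interval.** Let $f=|A\cap I|$ and $h=\min\{f,\frac12-f\}$. A new sample $X$ increases $f$ by at least $|((A\cap I)+X)\cap(I\setminus A)|$. This quantity is at most $h$, and its mean is at least $\frac13f(\frac12-f)\ge h/12$. So it is at least $h/24$ with probability at least $1/24$.

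Each such success multiplies $f$ by at least $25/24$ while $f\le\frac14$. Afterwards it multiplies $\frac12-f$ by at most $23/24$. By a Chernoff bound, $O(\Lambda+\sqrt b)$ samples give $|I\setminus A|\le2^{-2\sqrt b-4}$, except with probability $\delta/8$.

**Step 3. Spreading.** Take $O(R+\Lambda)$ more samples. Except with probability $\delta/8$, at least $8(R+5)$ of them fall in $[\frac18,\frac14]$, and as many in $[-\frac14,-\frac18]$. The partial sums of these two groups leave no gap longer than $\frac14$ in $[-R-5,R+5]$.

Split $[-2,2]$ into 16 intervals of length $\frac14$. Each lies in a translate of $I$ by one of these partial sums. Hence $|[-2,2]\setminus A|\le2^{-2\sqrt b}$.

**Step 4. The last holes.** Freeze $A$. For a fixed $w\in[-1,1]$, a new sample has $w\notin A+X$ with probability at most $2^{-\sqrt b}$. So $O(\sqrt b+\Lambda)$ samples all miss $w$ with probability at most $2^{-b-3}\delta/8$. A union bound over a grid of spacing $\zeta$ finishes the proof. ∎

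Let $m_+(\varepsilon,\delta)$ be the least $m$ for which *some* distribution on $[0,\infty)$ has the following property. With probability at least $1-\delta$, every $w\in[0,1]$ is within $\varepsilon$ of a subset sum of $m$ i.i.d. samples. From now on, $L=\ln(1/\varepsilon)$ and $\Lambda=\ln(L/\delta)$. Lemma 9 of OHR gives $m_+=O(L\Lambda)$.

**Theorem 10 (The hyperbolic distribution is optimal).** Let $\varepsilon\to0$, with $\delta\le\frac12$ and $\ln\Lambda=o(L)$. Then
$$m_+(\varepsilon,\delta)=(1+o(1))\frac{L\Lambda}{\ln\Lambda}.$$
This is attained by the density proportional to $1/v$ on $[\varepsilon/(e\Lambda),1]$, with a greedy choice of the subset.

*Proof.* Fix $\gamma\in(0,\frac1{10})$, and note that $\Lambda\to\infty$.

**Step 1. The upper bound.** Let $L'=\ln(e\Lambda/\varepsilon)=(1+o(1))L$ and $\tau=(1+\gamma)\Lambda/\ln\Lambda$. Draw $m=\lceil\tau L'\rceil$ samples, and let $S(x)$ be the sum of those that are at most $x$. For $x\in[\varepsilon/e,1]$, the interval $[x/\tau,x]$ lies in the support. Hence
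$$\mathbb E\,e^{-\tau v\mathbf 1[v\le x]/x}\le1-\frac1{L'}\int_1^\tau\frac{1-e^{-u}}u\,du\le1-\frac{\ln\tau-1}{L'} .$$
By Markov's inequality, for small $\varepsilon$,
$$P(S(x)\le ex)\le\exp\big(e\tau-\tau(\ln\tau-1)\big)\le\delta/(L+2).$$
Take a union bound over $x=e^{-j}$ for $0\le j\le\lceil L\rceil$. With probability at least $1-\delta$, we get $S(x)\ge x$ for all $x\in[\varepsilon,1]$.

On this event the samples sum to at least 1, and each sample is at most $\varepsilon$ plus the sum of the smaller ones. Scan the samples in decreasing order, subtracting each from $w$ whenever the remainder stays nonnegative. The remainder never exceeds $\varepsilon$ plus the sum of the samples not yet scanned. So it ends in $[0,\varepsilon]$.

**Step 2. Many scales are undersampled.** Now take any distribution on $[0,\infty)$, and $m=\lfloor(1-5\gamma)L\Lambda/\ln\Lambda\rfloor$. For $x=e^{-t}$ with $t\in[0,L-2]$, define
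$$q(t)=P(x/\Lambda\le v\le x),\qquad h(t)=\mathbb E\big[(v/x)\,\mathbf 1[v<x/\Lambda]\big].$$
By Fubini's theorem, $\int q\,dt\le\ln\Lambda$ and $\int h\,dt\le1/\Lambda$. Call $t$ *good* if
$$q(t)\le(1+\gamma)\frac{\ln\Lambda}{L-2}\quad\text{and}\quad m\,h(t)\le(\ln\Lambda)^{-1/2}.$$
The first condition holds on a set of measure at least $(L-2)\gamma/(1+\gamma)$. The second fails on a set of measure $o(L)$. So the good set has measure at least $\gamma L/2$. It therefore contains at least $\gamma L/(4\ln\Lambda)$ points $t_j$ whose windows $[x_j/\Lambda,x_j]$ are disjoint.

**Step 3. An empty window leaves a gap.** Since $q(t_j)\to0$, window $j$ contains no sample with probability
$$p_j=(1-q(t_j))^m\ge e^{-(1-3\gamma)\Lambda}.$$
Conditionally on this, the samples below the window have expected sum $o(x_j)$. Let $E_j$ be the event that the window is empty and these samples sum to at most $x_j/4$. Then $P(E_j)\ge(1-o(1))p_j$.

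On $E_j$, no subset sum lies in $(x_j/4,x_j]$. So the target $x_j/2$ is missed by at least $x_j/4>\varepsilon$.

For $j\ne j'$, disjointness gives $P(E_j\cap E_{j'})\le(1-q(t_j)-q(t_{j'}))^m\le p_jp_{j'}$. Moreover,
$$\Sigma:=\sum_jp_j\ge\delta\,\frac{\gamma e^{3\gamma\Lambda}}{4\ln\Lambda}\ge10\delta .$$
By the second moment method, some $E_j$ occurs with probability at least $(1-o(1))\Sigma/(1+\Sigma)>\delta$. Fewer samples can only do worse, and $\gamma$ was arbitrary. ∎

For $\delta=\varepsilon$, positive samples thus cost $(1+o(1))L^2/\ln L$, whereas signed samples cost $O(L)$. Theorem 10 concerns one weight with its own samples. OHR amortize the factor $\Lambda$ across a layer by batch sampling.

## 8 Related Work

The counting argument in Step 4 of Theorem 4 is due to Pensia et al. [2020]. They apply it to linear targets, obtain $N_G=\Omega(n^2\log(1/\varepsilon))$, and leave deep targets open. Later work reduces the depth of $G$ [Burkholz, 2022], and studies sparsity [Natale et al., 2024], quantization [Kumar and Natale, 2026] and neuron pruning [Ferré et al., 2026].

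The closest result is that of Ou and Bölcskei [2024]. For scalar-output ReLU networks with biases and weights in $[-1,1]$, they show that the metric entropy is $\Theta(n^2\ell\log(n^\ell/\varepsilon))$. This is the order of Corollary 7 in the corner $s=n$, $\Phi=\infty$. Their two constants differ by a factor of more than $10^9$. Their hard networks have exponentially large outputs, so they do not address the bounded $F_{\max}$ that OHR have in mind. Deng et al. [2026] study how parameter symmetries affect covering numbers for a fixed architecture at small $\varepsilon$.

Storing many bits in one weight goes back to the VC-dimension bounds of Bartlett et al. [1998, 2019], and Appendix A uses their bit extraction. Those constructions give no control of the Lipschitz constant. Theorem 4 replaces extraction by a comparison with the input, which gives the exact constant, and the sign reader gives stability.

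Compression and generalization bounds that avoid products of norms [Arora et al., 2018; Wei and Ma, 2019] involve Jacobians between pairs of layers. Theorem 4(c) shows that, for uniform approximation, Jacobians from the input alone cannot play this role.

Lemma 9 combines known ideas: doubling [Erdős and Rényi, 1965], the growth argument of Lueker [1998] as simplified by da Cunha et al. [2022], and covering by random shifts [Lautemann, 1983]. The threshold of one sample per bit is classical for number partitioning [Borgs et al., 2001]. The greedy criterion in Theorem 10 is that of Kakeya [1914].

## 9 Conclusion

Under (1), the optimal overhead is the average over the layers of the precision that error propagation demands. The linear dependence on depth in the bound of OHR is therefore a property of the targets. It survives bounded activations, spectral norms arbitrarily close to 1, and insensitivity to the input.

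Three questions remain. We do not determine the overhead when $B=O(\log n)$. For mean-square error we obtain the order in $\ell$, but not the constant. Finally, Remark 6 leaves a factor of 2 for fully connected large networks.

## Appendix A: Technical Results

**Proof of Theorem 8.** Let $r=\min\{s,2\}$ and $\eta=1/(\ell n^2)$. Store every register in $k=2$ copies, as in Section 5. A gain of at most $r$ can then be realized with weights in $[-1,1]$.

Choose powers of two $m\in(n/8,n/4]$ and $J\in(\ell/16,\ell/8]$. Set $t_0=2+\lceil\log25/\log r\rceil$ and $Q=\lfloor\ell/(4t_0)\rfloor$. For each $(j,u,v)\in[J]\times[m]^2$, choose $Q$ bits $\xi_1,\dots,\xi_Q$, and store them as
$$\theta_{juv}=\sum_{t\le Q}2\xi_t3^{-t}\in[0,1].$$

**Step 1. Lookup.** The first $\log(Jm^2)$ signs of the input encode an address $(j,u,v)$. Lemma 3 loads these bits and the constant 1 into registers. We again divide out the factor $\lambda g(x)$.

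The reader is followed by $J$ pairs of layers. In pair $j'$, the memory neurons of the two layers compute, respectively,
$$M_{v'}=\eta\big(1-\mathrm{ham}(j,v;\,j',v')\big)_+,\qquad M'_{u'}=\eta\Big(\sum_{v'}\theta_{j'u'v'}M_{v'}-\mathrm{ham}(j,u;\,j',u')\Big)_+ .$$
Only $M_v=\eta$ and $M'_u=\eta^2\theta_{juv}$, both in pair $j$, can be nonzero. One more register adds up $\eta\sum_{u'}M'_{u'}$ over all pairs, and ends with the value $\eta^3\theta_{juv}$.

As in Section 5, these layers have norm at most $1+1/\ell$, and we divide each by that number. One further layer keeps only two registers, with actual values $\omega g(x)\cdot(1,\theta_{juv})$. Here $n^{-O(1)}\le\omega\le1/n$.

**Step 2. Extraction.** For $\theta$ of the above form, the first bit is $\xi=(3\theta-1)_+-(3\theta-2)_+$. The number $3\theta-2\xi$ stores the remaining bits. Two layers of norm at most 5 compute both, while copying the constant and the bits already extracted. Divide each of these layers by 5, and restore the factor 25 with $t_0-2$ layers of gain at most $r$.

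After $Q$ such rounds, keep only the bits. Amplify them over $O(\log n)$ layers until each neuron holds $g(x)\xi_t/\sqrt{2Q}$. So far we have used at most $\ell/2+O(\log n)$ layers, and we pad with identity layers.

After the reader, every layer has the form $g(x)H(\beta(x))$ with $\|H\|\le1$. By Lemma 3, the target lies in $\mathcal S(s,1)$.

**Step 3. Counting.** On $\{\pm1\}^n$ we have $g=1$, and the address is uniform. So the mean squared distance between two such targets equals the fraction of their $JQm^2$ bits on which they differ.

By the Gilbert–Varshamov bound, there are $2^{JQm^2/10}$ tables that pairwise differ in at least a quarter of their bits. The corresponding targets are at root-mean-square distance at least $\frac12>\frac25$ from one another. Each pruned network is thus a ticket for at most one of them. As in Step 4 of Theorem 4,
$$N_{\min}\ge JQm^2/10-1\ge c\,\ell N^*.\qquad∎$$
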